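\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tp}{\tilde{\phi}}
\newcommand{\ea}{\varepsilon_a}
\newcommand{\ep}{\varepsilon_p}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{stdAssumption}{Standing Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Zeroth-Order Hybrid Optimization on Compact Manifolds:
A Direct Proof of Global Practical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ochoa and Poveda showed that geodesic dithering, combined with switching among warped copies of a cost function, makes the minimizer of that function globally practically asymptotically stable on a compact manifold. Their proof passes through two auxiliary hybrid systems and invokes an invariance principle, a robustness theorem, and a hybrid averaging theorem. We give a short proof that uses none of these. The only quantity we average is a scalar, the rate of change of the active cost. Summing it over the periods of the dither gives one energy inequality, valid along every solution on time intervals of any length. An explicit $\mathcal{KL}$ bound follows. The argument uses only calculus, compactness, and Peano's existence theorem. It also weakens the hypotheses: the cost may be $C^1$, and the dither frequencies need only be distinct.
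\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{problem}
\text{minimize}\quad \phi(z)\quad\text{over}\quad z\in M,
\end{equation}
where $M$ is a compact Riemannian manifold without boundary, and an algorithm may evaluate $\phi$ but not its derivatives. Extremum seeking with geodesic dithers \cite{taringoo} addresses \eqref{problem} by imitating a gradient flow. Such a flow cannot converge globally. Indeed, no continuous flow on $M$ has a globally asymptotically stable equilibrium \cite{bhat}.

Synergistic hybrid control \cite{mayhew} avoids this obstruction by switching to a lower potential before the state reaches an unwanted critical point. The idea was applied to optimization on the circle in \cite{strizic}. Ochoa and Poveda combined it with geodesic dithers and proved that the resulting algorithm solves \eqref{problem} globally, up to an arbitrarily small error \cite[Thm.~3.2]{OP}. A journal version appeared as \cite{OPj}. Our numbering and comparisons refer to the preprint \cite{OP}.

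The proof in \cite{OP} has three stages. First, four lemmas and the hybrid invariance principle \cite[Thm.~3.23]{sanfelice} give asymptotic stability for a gradient-based hybrid system. Next, after a Taylor expansion and an embedding of $M$ in Euclidean space, a robustness theorem \cite[Thm.~7.21]{GST} transfers this property, in a practical sense, to an average hybrid system. Finally, hybrid averaging \cite[Cor.~1]{PT} transfers it to the algorithm. The transfers rest on graphical convergence of hybrid solutions, because nearby solutions need not jump at the same times. Later global results for related algorithms \cite{AP1,AP2} also go through an average hybrid system; see \cite{survey} for an overview. The Lyapunov-based averaging result stated in \cite{poveda} assumes quadratic bounds and a flow map that vanishes at the target, so it does not apply here.

The contribution of this paper is a proof of \cite[Thm.~3.2]{OP} that never compares two solutions. We follow the active cost along one solution of the algorithm itself. Over a dither period without switching, it changes almost as it would under a gradient flow. A period that contains a jump produces an error proportional to its length, while the jump lowers the cost by a fixed amount. For fast dithers, each jump therefore pays for the error it causes, and the jump times are irrelevant.

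The ingredients have precedents. The Lyapunov function is the one used in \cite{OP}. Freezing the slow state during one period is a classical device of averaging \cite{SVM}. Testing the decrease of a Lyapunov function over time windows appears in the work of Aeyels and Peuteman \cite{AeP}; see also \cite{TPA} for its relation to practical stability. One-period estimates are used for other extremum seeking schemes in \cite{GZE,smallgain}. What we add is the observation that, under synergistic switching, such an estimate replaces all three stages above.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} describes the algorithm and states the theorem, Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\T^n\subset\R^{2n}$ for the product of $n$ unit circles, and $|z|_\A$ for the Riemannian distance from $z\in M$ to $\A\subset M$. As in \cite{OP}, the class $\mathcal{KL}$ consists of the functions $\beta:\R_{\ge0}^2\to\R_{\ge0}$ such that $\beta(r,\tau)$ is nondecreasing in $r$, nonincreasing in $\tau$, and tends to zero when $r\to0^+$ with $\tau$ fixed and when $\tau\to\infty$ with $r$ fixed.

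\subsection{Riemannian Manifolds}
\begin{stdAssumption}\label{sa:M}
$M$ is a smooth, compact, connected Riemannian manifold of dimension $n\ge1$, with empty boundary.
\end{stdAssumption}

\textbf{Geodesics:} For $v\in T_zM$, the geodesic $c_v(r)=\exp_z(rv)$ is defined for all $r\in\R$. Its velocity $\dot c_v(r)$ is continuous in $(r,v)\in\R\times TM$, and $\dot c_v(0)=v$.

\textbf{Frames:} Fix compact sets $K_1,\dots,K_P$ whose interiors cover $M$. On each $K_k$, fix continuous vector fields $E^k_1,\dots,E^k_n$ that form a basis of the tangent space at every point. Closed coordinate balls with their coordinate fields are one possible choice. By the Lebesgue number lemma, there is $\rho>0$ such that every open ball of radius $\rho$ lies in some $K_k$.

\subsection{Hybrid Dynamical Systems and Stability Notions}
We use the solution concept of \cite[Ch.~2]{GST}. A solution $y(t,j)$ of a system with data $\{C,F,D,G\}$ is indexed by ordinary time $t$ and by the number $j$ of jumps so far. Between jumps it is locally absolutely continuous, with $y\in C$ and $\dot y=F(y)$ for almost all $t$. At a jump, $y(t,j)\in D$ and $y(t,j+1)\in G(y(t,j))$. The times in its domain are ordered by the value of $t+j$.

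A solution is \emph{maximal} if it cannot be extended, and \emph{complete} if $t+j$ is unbounded on its domain. A set is \emph{strongly forward invariant} if every maximal solution starting in it is complete and stays in it.

\begin{definition}\label{def:gpas}
Consider a system with state $(z,q,\chi)\in M\times\Q\times\T^n$ and parameters $\ea,\ep>0$. A statement holds \emph{for small $\ea$ and then small $\ep$} if there is $\ea^*>0$ such that, for each $\ea\in(0,\ea^*)$, there is $\ep^*>0$ such that it holds for all $\ep\in(0,\ep^*)$.

The set $\A\times\Q\times\T^n$ is \emph{globally practically asymptotically stable} (GP-AS) as $(\ep,\ea)\to0^+$ if there is $\beta\in\mathcal{KL}$ with the following property. For each $\nu>0$, for small $\ea$ and then small $\ep$, all solutions satisfy
\begin{equation}\label{gpas}
|z(t,j)|_\A\le\beta\big(|z(0,0)|_\A,\,t+j\big)+\nu
\end{equation}
throughout their domains.
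\end{definition}

\section{Main Results}\label{sec:main}
We work under two assumptions on the cost and its warpings.

\begin{stdAssumption}\label{sa:phi}
The cost $\phi:M\to\R$ is $C^1$ and attains its minimum $\underline\phi$ at a single point $z^*$. We set $\A=\{z^*\}$.
\end{stdAssumption}

Given maps $S_q:M\to M$ indexed by a finite set $\Q$, define the warped costs and their minimum by
\[
\tp_q=\phi\circ S_q,\qquad m=\min_{q\in\Q}\tp_q .
\]

\begin{stdAssumption}\label{sa:S}
There are $\gamma>\underline\phi$ and $\delta>0$ such that, for all $q\in\Q$:
\begin{itemize}
\item[] (A$_1$) $S_q$ is a $C^1$ diffeomorphism;
\item[] (A$_2$) $S_q(z)=z$ whenever $\phi(z)<\gamma$;
\item[] (A$_3$) $\tp_q(z)-m(z)>\delta$ at every critical point $z\ne z^*$ of $\tp_q$.
\end{itemize}
\end{stdAssumption}

The standing assumptions of \cite{OP} imply these. In particular, the gap condition of \cite[Def.~3.1]{OP} places $\delta$ below the minimum, over the pairs $(z,q)$ in (A$_3$), of $\max_p(\tp_q-\tp_p)(z)=\tp_q(z)-m(z)$.

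\subsection{Description of the Algorithm}
The algorithm $\mathcal H_0$ of \cite{OP} has state $(z,q,\chi)\in M\times\Q\times\T^n$. Its frequencies are $\omega_i=\tilde\omega_i\hat\omega$, where $\hat\omega>0$ and the $\tilde\omega_i$ are positive rationals. Let $\Psi(\omega)$ be block diagonal with blocks
$\left(\begin{smallmatrix}0&\omega_i\\-\omega_i&0\end{smallmatrix}\right)$,
and write $\hat\chi_i=\chi_{2i-1}$. When frame $k$ is in use, the dither direction is
\[
v=\sum_{i=1}^n\hat\chi_i\,E^k_i(z)\in T_zM .
\]
On the set $C_0=\{\tp_q(z)-m(z)\le\delta\}$, the state may flow according to
\begin{equation}\label{flow}
\dot z=-\frac{2}{\ea}\,\tp_q\big(\exp_z(\ea v)\big)\,v,\qquad
\dot q=0,\qquad
\dot\chi=\frac1{\ep}\Psi(\omega)\chi .
\end{equation}
On the set $D_0=\{\tp_q(z)-m(z)\ge\delta\}$, it may jump according to
\begin{equation}\label{jump}
z^+=z,\qquad q^+\in\{p\in\Q:\tp_p(z)=m(z)\},\qquad \chi^+=\chi .
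\end{equation}

In \cite{OP} the frame is written $\partial/\partial z_i$, and no rule for changing charts is given. If this denotes one global frame, take $P=1$ and $K_1=M$, and ignore all mention of frame changes below. To cover manifolds without a global frame as well, we change frames with hysteresis, a standard device used for instance in \cite{casau}. The initial index is any $k$ with $z(0,0)\in\operatorname{int}K_k$. It is kept until $z$ reaches $\partial K_k$, and is then replaced by any index whose set contains the open ball of radius $\rho$ about $z$. Thus $z$ travels at least $\rho$ between consecutive frame changes. These changes leave $(z,q,\chi)$ untouched and are not counted in $j$.

\begin{remark}
Some rule of this kind is needed. On the circle, with $\phi>0$, suppose that near an angle $\vartheta_0$ one uses $\partial_\vartheta$ for $\vartheta\ge\vartheta_0$ and $-\partial_\vartheta$ for $\vartheta<\vartheta_0$. While $\hat\chi_1>0$, \eqref{flow} gives $\dot\vartheta<0$ in the first region and $\dot\vartheta>0$ in the second, so no solution can flow from $\vartheta_0$.
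\end{remark}

\subsection{Stability and Invariance}
\begin{theorem}\label{main}
Suppose that $\tilde\omega_1,\dots,\tilde\omega_n$ are distinct. Then $\A\times\Q\times\T^n$ is GP-AS for $\mathcal H_0$ as $(\ep,\ea)\to0^+$. Moreover, $M\times\Q\times\T^n$ is strongly forward invariant for all $\ea,\ep>0$.
\end{theorem}

Theorem~\ref{main} contains \cite[Thm.~3.2]{OP}. That result also assumes that $\phi$ is $C^\infty$ with finitely many critical values, that $\gamma$ lies below the second of them, and that no frequency is twice or three times another.

\section{Analysis and Proofs}\label{sec:proof}
Let $X$ be the compact set of triples $x=(z,q,k)$ with $z\in K_k$ and $q\in\Q$. Define the continuous functions
\[
V(z,q)=\tp_q(z)-\underline\phi,\qquad
\Gamma(x)=\sum_{i=1}^n d\tp_q\big(E^k_i(z)\big)^2 .
\]
Along a solution, $V(t,j)$ denotes the value of $V$ at time $(t,j)$.

\subsection{An Energy Inequality}
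\begin{lemma}\label{energy}
Let $\sigma>0$. For small $\ea$ and then small $\ep$, every solution satisfies
\begin{equation}\label{eq:energy}
V(t,j)-V(t_0,j_0)\le-\int_{t_0}^t\Gamma\,ds-\delta\,(j-j_0)+\sigma(1+\Delta)
\end{equation}
for any two times in its domain with $\Delta:=(t-t_0)+(j-j_0)\ge0$.
\end{lemma}

\textbf{Proof:} A jump lowers $V$ by $\tp_q(z)-m(z)\ge\delta$, and a frame change does not affect $V$. During flows, $\dot V=-\Gamma+R$, where
\[
R(x,\chi)=\Gamma(x)-\frac2{\ea}\,\tp_q\big(\exp_z(\ea v)\big)\,d\tp_q(v).
\]
It therefore suffices to show that $\int_{t_0}^tR\,ds\le\sigma(1+\Delta)$.

\emph{Choice of $\ea$.} Jumps do not change $\chi$, so $\hat\chi_i(s)=\cos(\omega_is/\ep+\theta_i)$ with constant phases $\theta_i$. These signals have a common period $T=\ep T_0$, where $T_0$ depends only on $\omega$. Let $\langle\cdot\rangle$ denote the mean over one period \emph{with $x$ held fixed}. Sinusoids of distinct frequencies have mean zero and are orthogonal, so
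\[
\langle d\tp_q(v)\rangle=0,\qquad 2\langle d\tp_q(v)^2\rangle=\Gamma(x).
\]
Consequently,
\[
\langle R\rangle=2\left\langle\left(d\tp_q(v)-
\frac{\tp_q(\exp_z(\ea v))-\tp_q(z)}{\ea}\right)d\tp_q(v)\right\rangle .
\]
By the mean value theorem, the quotient equals $d\tp_q(\dot c_v(r))$ for some $r\in[0,\ea]$. Since $v$ ranges over a compact subset of $TM$, it tends to $d\tp_q(v)$ uniformly as $\ea\to0$. Hence, for all small $\ea$, we have $\langle R\rangle\le\sigma/3$, whatever $x$, $\ep$, and the phases may be. Fix such an $\ea$.

\emph{Choice of $\ep$.} The function $R$ and the speed $|\dot z|$ in \eqref{flow} are continuous on the compact set $X\times\T^n$ and do not depend on $\ep$. Let $L>0$ bound both. Cut $[t_0,t]$ into windows of length $T$ and at most one shorter remainder. Call a window \emph{regular} if its interior contains no jump and no frame change.

Inside a regular window, $q$ and $k$ are constant, and $z$ stays within $LT$ of its value at the midpoint. By uniform continuity, for all small $\ep$, freezing $x$ at the midpoint changes $R$ by at most $\sigma/3$. The integral of $R$ over the window is then at most $2\sigma T/3$.

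Each of the other pieces contributes at most $LT$. Frame changes are at least $\rho/L$ apart in time. Counting the remainder, the jumps, and the frame changes, the number of these pieces is at most
\[
1+(j-j_0)+\big(1+L(t-t_0)/\rho\big)\le(2+L/\rho)(1+\Delta).
\]
Therefore
\[
\int_{t_0}^tR\,ds\le\frac{2\sigma}{3}(t-t_0)+LT(2+L/\rho)(1+\Delta)\le\sigma(1+\Delta),
\]
provided $\ep$ is also small enough that $LT(2+L/\rho)\le\sigma/3$. None of these choices depends on the solution or on the two times. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main}}
\emph{Step 1: The function $\beta$.} Each $S_q$ is injective and fixes $z^*$, so $V\ge0$, with equality exactly when $z=z^*$. The $C^1$ functions $\tp_q$ are Lipschitz, so $V\le\lambda|z|_\A$ for some $\lambda>0$. By compactness, for each $\nu>0$ there is $\eta>0$ such that
\begin{equation}\label{eta}
V(z,q)\le2\eta\quad\Longrightarrow\quad|z|_\A\le\nu .
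\end{equation}
For $w\ge0$, set
\[
\alpha(w)=\tfrac12\min\Big(\{\delta\}\cup
\big\{\Gamma(x):x\in X,\ \tp_q(z)-m(z)\le\delta,\ V(z,q)\ge w\big\}\Big).
\]
The function $\Gamma$ vanishes exactly at the critical points of $\tp_q$. By (A$_3$), the only such point with $\tp_q(z)-m(z)\le\delta$ is $z^*$. Thus $\alpha(0)=0$ and, by compactness, $\alpha(w)>0$ for $w>0$. Also, $\alpha$ is nondecreasing. Define
\begin{equation}\label{beta}
\beta(r,\tau)=\sup\Big\{|z|_\A:\ (z,q)\in M\times\Q,\ \
\tfrac12V(z,q)+\tau\,\alpha\big(\tfrac12V(z,q)\big)\le\lambda r\Big\}.
\end{equation}
This set is bounded and contains $0$. It grows with $r$ and shrinks as $\tau$ increases. By \eqref{eta}, $\beta(r,\tau)\le\nu$ whenever $\lambda r\le\eta+\tau\alpha(\eta)$. Since $\nu$ is arbitrary, this gives both required limits, and $\beta\in\mathcal{KL}$.

\emph{Step 2: The stability bound.} Given $\nu>0$, take $\eta$ as in \eqref{eta} and apply Lemma~\ref{energy} with $\sigma=\min\{\eta,\alpha(\eta)\}$. Suppose that a solution satisfies $V\ge w\ge\eta$ from $(t_0,j_0)$ to $(t,j)$. Then $\Gamma\ge2\alpha(w)$ almost everywhere during its flows between these times. Moreover, $\delta\ge2\alpha(w)$ and $\sigma\le\alpha(w)$. So \eqref{eq:energy} gives
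\begin{equation}\label{descent}
V(t,j)\le V(t_0,j_0)+\eta-\alpha(w)\Delta .
\end{equation}

Now take any solution and any time $(t,j)$, and put $w=V(t,j)/2$. If $w\le\eta$, then \eqref{gpas} follows from \eqref{eta}. Suppose that $w>\eta$. We claim that $V>w$ at all earlier times. Otherwise, there is a last time $(t_0,j_0)$ before $(t,j)$ at which $V\le w$. Since $V$ decreases at jumps and is continuous during flows, $V(t_0,j_0)=w$. Then \eqref{descent} gives $2w\le w+\eta$, a contradiction.

We may therefore apply \eqref{descent} from $(0,0)$. Using $\eta<w$, we obtain
\[
w+(t+j)\,\alpha(w)\le V(0,0)\le\lambda|z(0,0)|_\A .
\]
By \eqref{beta}, $|z(t,j)|_\A\le\beta(|z(0,0)|_\A,t+j)$. This proves \eqref{gpas}.

\emph{Step 3: Forward invariance.} Let $\ea,\ep>0$ be arbitrary. The flow \eqref{flow} is a differential equation on $M\times\Q\times\T^n$, because $v\in T_zM$ and $\Psi(\omega)$ generates rotations of the circles. The jumps \eqref{jump} also take values in this set. It remains to prove completeness.

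Suppose that a maximal solution has a bounded domain. It has finitely many jumps and, since its speed is bounded, finitely many frame changes. On its last interval it is Lipschitz, so it has a limit at the right endpoint. By maximality, that endpoint belongs to its domain. There, after a frame change if one is due, $z\in\operatorname{int}K_k$. If the final state lies in $D_0$, the solution can jump. Otherwise, it lies in the complement of $D_0$, which is an open subset of $C_0$. The flow map is continuous near that state, so Peano's theorem, applied in a chart, extends the solution by flowing. Both cases contradict maximality. \hfill$\blacksquare$

\begin{remark}
The tuning in Step~2 has $\sigma\le\delta/2$. Then \eqref{eq:energy} and $V\ge0$ give $j\le1+t+2V(0,0)/\delta$. Hence every maximal solution exists for all ordinary times $t\ge0$.
\end{remark}

\begin{remark}
The first-order algorithm of \cite{OP} drops the oscillators and flows by $\dot z=-\sum_i d\tp_q(E^k_i)E^k_i$. Here $\dot V=-\Gamma$, so \eqref{eq:energy} holds with $\sigma=0$. Step~2 then gives \eqref{gpas} for every $\nu>0$, and hence for $\nu=0$. Together with Step~3, this recovers the uniform global asymptotic stability theorem \cite[Thm.~3.4]{OP}, with the same $\beta$.
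\end{remark}

\section{Conclusions and Outlook}\label{sec:concl}
Global practical stability of the Ochoa--Poveda algorithm follows from a single inequality for the active cost. The gap $\delta$ plays two roles in the proof: it keeps flows away from unwanted critical points, and it absorbs the error from the dither periods that jumps interrupt. It would be of interest to see whether the same counting handles algorithms with momentum or with a plant in the loop, where jumps need not lower the Lyapunov function by a fixed amount.

\end{document}
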